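# Block-based ILP Formulations for the Graph Edit Distance: A Hierarchy above FORI with Logarithmic Gaps on Almost Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The graph edit distance (GED) of two labeled graphs is the least cost of turning one into the other by node and edge operations. D'Ascenzo, Meffert, Mutzel, and Rossi ranked several ILP formulations for it by their LP relaxations and proved that their formulation (FORI) is the strongest of these.

We continue their hierarchy by an infinite sequence of strictly stronger formulations (FB$_1$), (FB$_2$), …, valid for all graphs and edit costs. For fixed $r$, the size of (FB$_r$) is within a constant factor of that of (FORI). On suitable instances with $n$ nodes, each formulation improves the LP bound of its predecessor by a factor $\Omega(n)$.

We also compare the bounds with the distance itself. For unit costs and fixed $r$, the integrality gap of (FB$_r$) is $\Theta(\log n)$ on graphs whose blocks have at most $r$ independent cycles, with no restriction on degrees. For (FORI), the gap is $\Theta(\log n)$ on forests and is infinite already for $r=1$.

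## 1 INTRODUCTION

Searching a collection of molecules or other structured objects requires a measure of how far apart two graphs are. The GED is a standard choice. Computing it is NP-hard even for trees [10] and for labeled paths [17]. Exact solvers and search filters therefore depend on good lower bounds.

Lerouge et al. [16] proposed the ILP formulations (F1) and (F2). D'Ascenzo et al. [7] strengthened them to (F1+) and (F2+), introduced (FORI), and proved

$$\text{(FORI)}\succ\text{(F1+)}\equiv\text{(F2+)}\succ\text{(F2)}\succ\text{(F1)}.$$

They later showed that the relaxation of (FORI) also dominates the branch match bound [8]. These results compare bounds with one another and do not say how close any of them is to the GED. In fact, (FORI) has LP value zero on a hexagon versus two triangles.

More recent work includes a separator-based algorithm [4] and a tightening of assignment bounds by prices [6]. Breitung et al. [3] prove a gap of at most two for a nonconvex quadratic relaxation, which they also show is NP-hard to evaluate. A polynomial-time bound with a finite gap on all graphs would decide graph isomorphism, so it is natural to seek guarantees on classes of graphs. We consider *almost trees* [1], in which every block has a bounded number of independent cycles. In a molecule, this limits the number of rings in one fused ring system, but not the number of ring systems.

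**Our contribution:**

- We introduce formulations (FB$_r$) with variables for isomorphisms between blocks. They are correct for all graphs and costs. For fixed $r$, their size has the same order as that of (FORI) (Section 4).
- We prove $\text{(FB}_{r+1})\succ\text{(FB}_r)$ for every $r\ge0$, where $\text{(FB}_0)\equiv\text{(FORI)}$. For fixed $r$, consecutive bounds can differ by a factor linear in the number of nodes (Section 5).
- For unit costs and fixed $r$, we show that the gap of (FB$_r$) is $\Theta(\log n)$ on graphs with at most $r$ independent cycles per block (Section 6). The proof also gives a randomized polynomial-time $O(\log n)$-approximation on this class. To our knowledge, the gap bounds are new even for forests.

Several of our tools have earlier origins. Matching blocks to blocks is familiar from molecular graph mining [11], and our case distinction at a node is a disjunctive formulation in the sense of Balas [2]. The passage from fractional solutions to covering graphs follows the theory of common covers and fractional isomorphism [15, 20]. Our contraction combines tree contraction [19], random local minima [18], and recompression [12, 13].

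The closest approximation results compare the histograms of such parsings. They are due to Cormode and Muthukrishnan for strings with moves [5] and to Garofalakis and Kumar for ordered trees [9]. For unordered nodes of large degree we add an assignment term. Our lower bound was suggested by the behavior of commutator length under squaring in free groups [14].

## 2 PRELIMINARIES

The inputs $G$ and $H$ are simple undirected graphs with node and edge labels, and $n=|V_G|+|V_H|\ge2$. As in [7], edit paths are induced by node maps. Some nodes of $G$ are mapped injectively to nodes of $H$, and an edge can be mapped to an edge joining the images of its ends. Mapped elements pay for substitution, and all others pay for deletion or insertion. The least total cost is $GED(G,H)$. Under *unit costs*, keeping a label is free and every other operation costs one.

Each edge has two opposite *arcs* $a$ and $\bar a$, and $\delta(i)$ is the set of arcs leaving node $i$. We write $MG$ for the union of $M$ disjoint copies of $G$.

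A *block* is a bridge or a maximal 2-connected subgraph. In the latter case it is *cyclic*. Its number of independent cycles is $\mu(B)=|E_B|-|V_B|+1$. For an edge $e$ of $B$ we put $\mu(e)=\mu(B)$. A graph has *level at most $r$* if $\mu(B)\le r$ for all its blocks. Level zero gives the forests, and level one gives the cactus graphs. A block stays connected when a node is removed, so its degrees are at most $\mu(B)+1$.

### 2.1 Strength of LP relaxations

Following [7], we write $\mathcal M\succeq\mathcal M'$ if the LP value of formulation $\mathcal M$ is at least that of $\mathcal M'$ on every instance. We write $\succ$ if it is also larger on some instance, and $\equiv$ if the values always agree. The *integrality gap* on a class of instances is the least $\gamma$ such that the GED is at most $\gamma$ times the LP value throughout the class.

## 3 THE STATE-OF-THE-ART FORMULATION

We state (FORI) in symmetric notation. It has a binary variable $x_{ik}$ for each pair of nodes $i\in V_G$, $k\in V_H$. It has a binary variable $z_{ab}$ for each arc $a$ of $G$ and arc $b$ of $H$, where $z_{ab}$ and $z_{\bar a\bar b}$ are the same variable. For all $i$ and $k$, the constraints are

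$$\sum_{k'}x_{ik'}\le1,\qquad\sum_{i'}x_{i'k}\le1,\tag{1a}$$

$$\sum_{b\in\delta(k)}z_{ab}\le x_{ik}\quad\forall a\in\delta(i),\qquad\sum_{a\in\delta(i)}z_{ab}\le x_{ik}\quad\forall b\in\delta(k).\tag{1b}$$

For a node $v$ of either graph, let $d_v$ be one minus the sum of its $x$ variables. For an edge $e$, define $d_e$ in the same way from its $z$ variables. Both quantities are nonnegative. The objective charges substitution costs to $x$ and $z$, and deletion or insertion costs to $d$. Its integer optimum is $GED(G,H)$ [7, Theorem 5.2].

On an unlabeled hexagon versus two triangles, the constant solution $x=1/6$, $z=1/12$ has cost zero. Thus (FORI) has infinite gap at level one.

## 4 NEW ILP FORMULATIONS BASED ON BLOCK ISOMORPHISMS

Fix $r\ge0$, and call a block *small* if $1\le\mu(B)\le r$. An *atom* is an isomorphism, ignoring labels, from an edge of $G$ onto an edge of $H$, or from a small block of $G$ onto a small block of $H$. Each atom $\alpha$ has a variable $u_\alpha$. For a small block $B$, let $u(B)$ be the sum of these variables over the atoms with domain or image $B$. We require

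$$z_{ab}=\sum_{\alpha:\,\alpha(a)=b}u_\alpha\qquad\forall a,b,\tag{2a}$$

$$\sum_{B\text{ small in }X}\mu(B)\,(1-u(B))\le\sum_{e\in E_G\cup E_H}\mu(e)\,d_e\qquad\forall X\in\{G,H\}.\tag{2b}$$

Inequality (2b) makes a solution pay for blocks that it does not map as a whole.

We also need the atoms to fit together at each node. Root every component arbitrarily. The *top* of a block is its node closest to the root. Each nonroot node lies in exactly one block of which it is not the top, called its *parent block*.

Let $\mathcal S^1(v)$ consist of the bridges and small blocks containing $v$. If $v$ has a small parent block, obtain $\mathcal S^0(v)$ by replacing that block with its individual edges at $v$. Otherwise put $\mathcal S^0(v)=\mathcal S^1(v)$. The members of each family are edge-disjoint.

For a *state* $\omega\in\{0,1\}^2$, an atom $\alpha$ is *$\omega$-admissible at $i$* if its domain belongs to $\mathcal S^{\omega_1}(i)$ and its image belongs to $\mathcal S^{\omega_2}(\alpha(i))$. In this case we introduce a variable $u^\omega_{\alpha,i}$. We also introduce variables $x^\omega_{ik}$ and require

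$$\sum_\omega x^\omega_{ik}=x_{ik}\qquad\forall i,k,\tag{2c}$$

$$\sum_\omega u^\omega_{\alpha,i}=u_\alpha\qquad\text{whenever $\alpha$ is admissible at $i$ in some state},\tag{2d}$$

$$\sum_{\substack{\alpha:\ \alpha(i)=k,\\ \alpha\text{ has domain or image }S}}u^\omega_{\alpha,i}\le x^\omega_{ik}\qquad\forall i,k,\omega,\ \ S\in\mathcal S^{\omega_1}(i)\cup\mathcal S^{\omega_2}(k).\tag{2e}$$

Sums range over existing variables only. Formulation **(FB$_r$)** is (FORI) together with (2a)–(2e), with all variables binary and the objective unchanged.

**Theorem 4.1.** *For all graphs, all edit costs, and all $r\ge0$, the optimum of (FB$_r$) is $GED(G,H)$.*

*Proof.* It suffices to extend an arbitrary integer solution of (FORI). Select a block atom if the solution maps all its arcs as the atom does. Select edge atoms for the remaining mapped edges. This gives (2a).

If $x_{ik}=1$, put $\omega_1=1$ exactly when the parent block of $i$ is the domain of a selected block atom. Define $\omega_2$ similarly for $k$, and set $x^\omega_{ik}=1$. Every selected atom that is admissible at $i$ in some state is admissible in this state, and we set $u^\omega_{\alpha,i}=1$ for it. Selected atoms have distinct domains and distinct images, so (2c)–(2e) hold.

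For (2b), take $X=G$, as the other case is symmetric. Let $B$ be a small block with $u(B)=0$. If $B$ has a deleted edge, charge $\mu(B)$ to that edge. Otherwise its image is 2-connected and lies in a block $B'$ of $H$. If all edges of $B'$ were mapped, their preimage would be a 2-connected subgraph containing $B$. It would then equal $B$, contrary to $u(B)=0$. So $B'$ has an inserted edge, and we charge $\mu(B)$ to it.

The blocks charged to edges of $B'$ have edge-disjoint images in $B'$. Their cycle spaces are therefore independent, and their total charge is at most $\mu(B')$. □

**Proposition 4.2.** *For fixed $r$, the total number of variables and constraints of (FB$_r$) is within a constant factor of that of (FORI).*

*Proof.* A small block is a cycle or a subdivision of a multigraph with minimum degree at least three and at most $3r-3$ edges. It therefore has $O(|E_B|)$ automorphisms. The atoms between $B$ and $B'$ contain $O(|E_B||E_{B'}|)$ nodes and edges in total. Summing over all pairs shows that (FB$_r$) has size $O((|V_G|+|E_G|)(|V_H|+|E_H|))$, which is the order of the size of (FORI). □

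## 5 THEORETICAL COMPARISON OF THE MODELS

Let $\nu_r$ denote the LP value of (FB$_r$). This section establishes

$$\cdots\succ\text{(FB}_2)\succ\text{(FB}_1)\succ\text{(FB}_0)\equiv\text{(FORI)}.$$

**Lemma 5.1.** *If neither graph has a small block, $\nu_r$ equals the LP value of (FORI). On every instance, $\nu_{r+1}\ge\nu_r$.*

*Proof.* Without small blocks, extend a fractional solution of (FORI) by $u=z$, and put all weight in state $(1,1)$. Then (2b) is trivial, and (2e) follows from (1b).

Given a solution of the relaxation of (FB$_{r+1}$), replace each atom between blocks with $\mu=r+1$ by its edge atoms. In (FB$_r$), no atom with an edge in such a block is admissible anywhere. All other atoms keep their weights and admissible states. The left sides of (2b) and (2e) lose only nonnegative terms, since $u(B)\le1$. The result is feasible and has the same cost. □

**Lemma 5.2.** *For every $r\ge0$ and $N\ge2$, there are connected graphs of level $r+1$ with $n\le4(r+3)N$ such that, under unit costs, $\nu_r\le4r+10$ and $\nu_{r+1}\ge2N-2$.*

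*Proof.* Take nodes $v_j$, $j\in\mathbb Z_{2N}$, with label 2. Join $v_{j-1}$ and $v_j$ by $r+2$ paths of length two, and call their middle nodes *beads*. In the first graph, two of these beads have label 1 if $j$ is odd, and none does if $j$ is even. In the second graph, exactly one has label 1 for every $j$. All other beads have label 0, and edges are unlabeled.

The graphs have equally many nodes of each label. In both, every $v_j$ has two neighbors labeled 1 and $2r+2$ neighbors labeled 0. For equally labeled $i$ and $k$, let $x_{ik}$ be the reciprocal of the number of nodes with that label in one graph. Define $z_{ab}$ likewise, classifying arcs by the ordered labels of their ends. This solves the relaxation of (FORI) at cost zero.

Delete $v_0$ from both graphs to obtain $G$ and $H$. The restricted solution costs at most $2+4(r+2)$. All cyclic blocks are now copies of $K_{2,r+2}$, which has $\mu=r+1$. Lemma 5.1 gives $\nu_r\le4r+10$.

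Now consider (FB$_{r+1}$). The graph $G$ has $2N-2$ cyclic blocks $B$, and (2b) gives $\sum_B(1-u(B))\le\sum_e d_e$. Every block atom pairs a bead labeled 1 with a node of another label, because its two blocks have different numbers of such beads. If $i$ or $k$ is a bead, then (1b) and (2a), applied to one arc at that bead, bound the weight of the block atoms sending $i$ to $k$ by $x_{ik}$. Hence $\sum_Bu(B)$ is at most the node substitution cost. Adding the two inequalities gives $\nu_{r+1}\ge2N-2$. □

The two lemmas give the hierarchy.

**Theorem 5.3.** *We have $\text{(FB}_0)\equiv\text{(FORI)}$ and $\text{(FB}_{r+1})\succ\text{(FB}_r)$ for all $r\ge0$. For fixed $r$, the ratio $\nu_{r+1}/\nu_r$ can be $\Omega(n)$.*

## 6 QUALITY OF THE LOWER BOUNDS

Throughout this section costs are unit costs, and $O_r(\cdot)$ hides factors polynomial in $r+1$.

**Theorem 6.1.** *If $G$ and $H$ have level at most $r$, then*

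$$\nu_r\le GED(G,H)\le O_r(\log n)\cdot\nu_r.$$

*Conversely, there are arbitrarily large instances with two node labels, in which $G$ is a path and $H$ is a union of two paths, such that $\nu_r=O(1)$ for all $r$ and $GED(G,H)=\Omega(\log n)$.*

For the upper bound, we first turn an LP solution into an edit sequence between many copies of $G$ and $H$. We then construct a random distance $\Phi$ that bounds the GED from above, scales with the number of copies, and changes little under one operation.

### 6.1 From fractional solutions to disjoint copies

An *elementary operation* changes one label, deletes a bridge, deletes an isolated node, or *opens* a cyclic block by deleting its edges outside a spanning tree. None of these increases the level.

**Lemma 6.2.** *Let $G$ and $H$ have level at most $r$. For some $M\ge1$, the graphs $MG$ and $MH$ can be made isomorphic by at most $(12r+1)M\nu_r$ elementary operations.*

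*Proof.* Take a rational optimal solution with common denominator $M$. Put $\beta=\sum_B\mu(B)(1-u(B))$, summed over the cyclic blocks of both graphs. By (2b), $\beta\le2r\nu_r$.

Discard every atom that is admissible in no state at one of its nodes. Such an atom is an edge atom, and one of its two edges lies in a cyclic block $B$ and meets the top of $B$. There are at most $2\mu(B)$ such edges in $B$. Each carries edge atoms of total weight at most $1-u(B)$. We therefore discard weight at most $2\beta$, which raises the objective by at most $4\beta$.

Take $Mu_\alpha$ copies of each remaining atom and $Mx^\omega_{ik}$ nodes of kind $(i,k,\omega)$. At each node $i$ of its domain, distribute the copies of $\alpha$ among the states according to (2d).

For fixed $(i,k,\omega)$, regard each assigned copy as an edge between its domain and its image. By (2e), this gives a bipartite multigraph of maximum degree at most $Mx^\omega_{ik}$. By König's edge-coloring theorem, it splits into that many matchings. Attach the atom copies of each matching to a separate node of kind $(i,k,\omega)$.

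The resulting graph $P$ maps to both $G$ and $H$, injectively on the arcs at each node. Add nodes until every node of $G$ has $M$ preimages. Above each edge of $G$, extend the existing matching to a perfect matching between the preimages of its ends. This gives an $M$-fold cover $\widetilde G\supseteq P$, labeled as in $G$. Construct $\widetilde H\supseteq P$ in the same way. The elements of the covers outside $P$, together with the elements of $P$ whose two labels differ, number at most $M(\nu_r+4\beta)$.

Fix a spanning tree of each cyclic block $B$. Above $B$ lie $Mu(B)$ node-disjoint copies of $B$ that come from block atoms. Delete all other edges above the nontree edges of $B$. In the two covers together this deletes $M\beta$ edges, leaving graphs $G'$ and $H'$.

A cover of a forest consists of disjoint copies of it. Hence $G'$ and $H'$ arise from $MG$ and $MH$ by at most $M\beta$ openings. Their cyclic blocks are exactly the copies of block atoms, and these belong to both graphs. Deletions of bridges and isolated nodes, followed by relabelings, therefore reduce both graphs to the part of $P$ that they still share. This takes at most $M(\nu_r+5\beta)$ further operations. The total is at most $M(\nu_r+6\beta)$. □

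### 6.2 A random contraction

We contract a graph $F=F_0$ of level at most $r$ to multigraphs $F_1,F_2,\dots$ with labels on nodes and arcs. Initially both arcs of an edge carry its label. The label of an arc will always determine that of its reverse. A loop is a cyclic block, and parallel edges lie in one cyclic block. We write $|F|$ for the number of nodes plus edges.

The *terminals* of a block are its nodes that lie in another block. A *piece* is an isolated node, or a block with at most $3r+1$ edges that either has at most one terminal or is cyclic with two terminals. Its *type* is its labeled isomorphism class, with terminals marked and their labels ignored.

The *signature* of a node of degree two consists of its label and the multiset of labels of its outgoing arcs. A *run* is a component of the subgraph induced by the nodes of one signature. It is a path or an entire cycle component.

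Step $t$ turns $F_t$ into $F_{t+1}$. A fair coin chooses between two kinds of steps.

- **Block step.** Remove the edges and nonterminals of all pieces. Replace each piece with two terminals by an edge. Each new arc records $t$ and the type of the piece, with the terminals ordered by that arc. A piece with one terminal $v$ is *absorbed*: the pair $(t,\text{type})$ is added to a multiset stored in the label of $v$.
- **Path step.** Give all signatures fresh independent priorities, uniform in $[0,1]$. A run is *minimal* if its priority is below those of all adjacent runs. Remove a node of degree two if its run is minimal or if both its arcs lead to nodes of its run. Replace each maximal path of removed nodes, including its two outer edges, by one edge. Each new arc records $t$ and the sequence of removed labels. An entirely removed cycle is counted as a removed piece without terminals.

Adjacent runs cannot both be minimal, so every removed path lies in one run. At most two nodes of a run survive. Each cyclic block of $F_{t+1}$ *descends* from one of $F_t$ by suppressing nodes of degree two, so the level stays at most $r$.

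Every piece is removed with probability at least $1/2$. Every node of degree two is removed with probability at least $1/6$, because its run has at most two adjacent runs.

**Lemma 6.3.** *In a multigraph $F$ of level at most $r$, the pieces and the nodes of degree two together number at least $\varepsilon|F|$, where $\varepsilon=\Omega(1/(r+1))$.*

*Proof.* Let $g$ be their number. Summing degrees shows that a cyclic block with $p$ terminals and $q$ nodes of degree two has at most $3r-3+p+q$ edges. So a cyclic block with at most two terminals is a piece or contains a node of degree two. A bridge with at most one terminal is a piece. There are thus at most $g$ blocks of these two kinds.

They include all leaves of the incidence forest of blocks and terminals. The forest nodes of degree at least three therefore have total degree at most $3g$. Consequently there are $O(g)$ cyclic blocks, with $O(g)$ terminal incidences and $O(rg)$ edges in total.

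An end of any remaining bridge has degree two, or lies in at least three blocks, or lies in exactly one other block, which is cyclic. This accounts for $O(g)$ bridges. Finally, at most $g$ nodes are isolated. □

We contract all graphs for $T$ steps, using the same coins and priorities. Let the vector $h(F)$ count, separately for each $t$:

- the arcs of $F_t$, by label;
- the nodes removed in step $t$, if it is a path step, by signature;
- the pieces with at most one terminal removed in step $t$, by type.

For a node $v$ of $F$, let the vector $A(v)$ count the pairs $(t,\text{type})$ that $v$ absorbs. Define

$$W(F,F')=\min_\psi\sum_v\|A(v)-A(\psi(v))\|_1,\qquad\Phi(F,F')=\|h(F)-h(F')\|_1+W(F,F').$$

Here $\psi$ ranges over bijections between the node sets, padded by dummy nodes with $A=0$.

By the triangle inequality, equal vectors on the two sides can be matched to each other and dropped without changing $W$. In particular, the amount of padding is irrelevant, and $\Phi$ is a pseudometric on isomorphism classes. An assignment between $M$ copies averages to a fractional assignment between single copies. Integrality of the assignment polytope then gives

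$$\Phi(MF,MF')=M\,\Phi(F,F').\tag{3}$$

### 6.3 From the contraction to an edit path

**Lemma 6.4.** *Let $G$ and $H$ have level at most $r$. If $G_T$ and $H_T$ are empty, then $GED(G,H)=O_r(\Phi(G,H))$.*

*Proof.* Write $\Phi=\Phi(G,H)$, and let $\eta_t$ be the contribution of index $t$ to $\|h(G)-h(H)\|_1$.

For $t=T,\dots,0$ we pair some nodes and arcs of $G_t$ with equally labeled ones of $H_t$. The pairing commutes with reversal of arcs. The arcs leaving a paired node are paired with exactly the arcs leaving its partner. Unpaired nodes are called *exposed*, and they remain exposed.

Both ends of an unpaired edge are exposed. At the end of each stage we can therefore pair equally labeled unpaired edges freely. This leaves at most $\eta_t$ unpaired edges.

*Undoing step $t$.* Paired edges created in this step come from isomorphic pieces or paths, and paired nodes have absorbed isomorphic pieces. Extend the pairing along these isomorphisms. Then pair the remaining removed pieces with at most one terminal by type, as far as possible. At most $\eta_t+\eta_{t+1}$ removed pieces and paths are left. In a block step, expose all their nonterminals.

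In a path step, expose one node of each leftover cycle. The untreated nodes now form at most $\eta_t+\eta_{t+1}$ paths, which we call *segments*. Each has a single signature and exposed outer neighbors. When a segment is traversed, its signature and the label of its first backward arc determine all later labels.

A segment with at least two nodes can be made to start with either arc label of its signature. Indeed, if its first two backward labels differ, we may expose its first node. If they agree, all backward labels agree, and we may reverse the segment.

While both graphs have a segment of the same signature, take one from each. If one is a single node, expose it. Otherwise align their first labels, pair the shorter with a prefix of the longer, including all incident edges, and expose the next node of the longer if there is one. Each iteration eliminates a segment and exposes at most two nodes.

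For each signature, untreated nodes now remain in only one graph. Equally many removed nodes of that signature have been paired in the two graphs. So the number of untreated nodes is at most $\eta_t$ plus the number just exposed. Expose them as well.

Altogether we expose $O_r(\Phi)$ nodes.

*Mapping the exposed nodes.* Paired nodes have equal vectors $A$, because they have equal labels when they are removed. Dropping them leaves an assignment $\psi$ of cost $W(G,H)\le\Phi$ between the exposed nodes and dummies.

Call a piece absorbed by an exposed node *intact* if it was paired. At most $\Phi$ such pieces are not intact. An intact piece expands to a subgraph of the input that is attached only at its terminal and has no other exposed node. Its step and type determine this subgraph up to isomorphism.

We may thus exchange partners among intact pieces of the same step and type. Give priority to pairs of pieces that hang from nodes $v$ and $\psi(v)$. All but $2\Phi$ intact pieces are then *well placed* in this sense.

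Map the exposed nodes by $\psi$, reading a dummy as a deletion or insertion, and map all other nodes by the pairing. Cost arises only at exposed nodes and at their incident edges outside well placed pieces.

By induction on $t$, an arc of $G_t$ or $H_t$ stands for at most $r+1$ original edges at its tail, and for exactly one if it lies in a cyclic block. So an absorbed piece accounts for at most $r+1$ edges at its terminal. The arcs of a node at the time of its removal account for at most $2(r+1)$ edges. The total cost is $O_r(\Phi)$. □

### 6.4 The effect of one operation

**Lemma 6.5.** *If $F$ has level at most $r$ and $F'$ arises from it by one elementary operation, then $\mathbb E\,\Phi(F,F')=O_r(T)$.*

*Proof.* We mark certain nodes and edges as *clean*. They occur in both $F_t$ and $F'_t$, with the same labels and ends. Every edge at a clean node, in either graph, is clean. All other elements are *dirty*. The *boundary* is the set of dirty nodes incident with a clean edge.

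Initially the changed elements and the ends of changed edges are dirty. If a block was opened, call it and its descendants *exceptional*. We maintain two invariants.

**(I1)** The boundary is a union of at most $2r+4$ *groups*. Each group is a single node, or two nodes joined by a path of dirty edges in each graph.

**(I2)** The nonexceptional cyclic blocks of $F_t$ and the cyclic blocks of $F'_t$ contain the same clean edges and partition them in the same way.

Initially (I1) holds with at most $2r+2$ singletons. Invariant (I2) holds initially and will be inherited, because steps create no new cyclic blocks.

*Path step.* Call a node *stable* if it survives in both graphs. A *stretch* is a maximal trail of clean edges whose inner nodes are clean, of degree two, and not stable. The stretches partition the clean edges, apart from clean cycle components that disappear from both graphs. Each end of a stretch is a boundary node or a stable clean node.

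A stretch is *good* if its ends are stable and its inner nodes are removed in both graphs. It then yields the same edge in both graphs, and this edge is clean. We declare all nodes and edges of the other, *bad*, stretches dirty.

We claim that every bad stretch has an end that is a boundary node of degree two in one of the graphs. Suppose a stretch has no such end. Then both ends are stable. Consider an inner node $y$.

- If the run of $y$ does not reach an end, this run and its adjacent signatures are the same in both graphs.
- If it reaches an end, that end is clean and stable, so the run is minimal in neither graph.

In both cases $y$ has the same fate in the two graphs. Since it is not stable, it is removed in both. Hence the stretch is good, which proves the claim.

There are thus $O_r(1)$ bad stretches. Within one of them, a run that contains neither the first nor the last inner node behaves identically in both graphs and is removed. So at most four inner nodes survive in each graph, and the step leaves only $O_r(1)$ additional dirty elements.

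To update the groups, consider a member $v$ that has degree two in one graph. If its group has two members, $v$ has a dirty arc in both graphs and hence only one clean arc. If this arc starts a bad stretch, replace $v$ by the other end of the stretch. If the group is $\{v\}$, add the other ends of the bad stretches starting at $v$. When both arcs of $v$ start bad stretches, $v$ leaves the boundary.

Now drop all nodes that are no longer on the boundary. Each group has at most two members, and by the claim the groups cover the boundary. Dirty paths between surviving nodes contract to dirty paths, so (I1) holds.

*Block step.* A piece is *shared* if it is a piece of both graphs with the same terminals, and its edges and nonterminals are clean. Shared pieces are treated identically, and the edges replacing them are clean. We declare all nodes and edges of unshared pieces dirty.

An exceptional block is removed in at most one step. At that time we add its terminals as singleton groups. We exclude this piece from the following argument, in which "clean" and "boundary" refer to the situation before the step.

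**(∗)** Let $K$ be an unshared piece with a clean edge, no nonterminal on the boundary, and at most one terminal $v$ on the boundary. Then $K$ is also a piece of the other graph, and $v$ exists and is a nonterminal there.

To see this, note that $K$ stays connected after removing $v$, and that a neighbor of a clean node is clean or on the boundary. So all edges of $K$, and all its nodes other than $v$, are clean. If $K$ is a bridge, it has a clean leaf and is a block of the other graph. If $K$ is cyclic, (I2) places it in a block of the other graph that has no further edges at the clean nodes of $K$. That block has no cut node, so it equals $K$. Clean nodes are terminals in both graphs or in neither. Since $K$ is unshared, (∗) follows.

Hence every unshared piece with a clean edge has two boundary terminals, or has a boundary nonterminal in one of the graphs. Two blocks share at most one node, so there are $O_r(1)$ such pieces. Again only $O_r(1)$ elements become dirty.

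Let $w$ be a clean node that enters the boundary through an unshared piece $K$. Then $w$ is a terminal of $K$. By (∗), we may choose the graph so that $K$ has a boundary nonterminal. Take a shortest path in $K$ from $w$ to a dirty node, avoiding the other terminal. It consists of clean edges and ends at a boundary nonterminal $v$, which we call the *source* of $w$. A source is removed from one graph and so leaves the boundary.

If a source $v$ is a nonterminal of a piece in each graph, these pieces share a clean edge. By (I2), they have the same clean edges and therefore the same clean terminals. Thus all nodes with source $v$ are terminals of any piece in which $v$ is a nonterminal.

In every group, replace each source by the nodes of which it is the source, and drop the nodes that leave the boundary. A group can exceed two members only if it was a pair $\{v,v'\}$ and, say, $v$ is the source of two nodes. These are then the two terminals of a piece $K$, and both are clean. The dirty path from $v$ to $v'$ cannot pass through them, so $v'$ is also a nonterminal of $K$. It leaves the boundary and is the source of no further node. So every group has at most two members. The paths to the sources have become dirty in both graphs, which gives (I1).

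*Size of the dirty part.* Let $\Delta_t$ be the number of dirty elements in the two graphs. Apply Lemma 6.3 to the dirty subgraph $D$ of $F_t$. Its nodes of degree two and its pieces have the same status in $F_t$, with three kinds of exceptions:

- boundary nodes;
- pieces with a boundary nonterminal;
- cyclic pieces inside a block of $F_t$ that has both clean and dirty edges.

A block with both clean and dirty edges contains at least two boundary nodes and at most $r$ cyclic blocks of $D$. There are therefore $O_r(1)$ exceptions. Each other node or piece is removed with probability at least $1/6$, and each removal in the chosen step lowers the count by at least one. The same holds in $F'_t$. Consequently

$$\mathbb E\,\Delta_{t+1}\le(1-\varepsilon/6)\,\mathbb E\,\Delta_t+O_r(1),$$

and so $\mathbb E\,\Delta_t=O_r(1)$ for all $t$.

*Contribution to $\Phi$.* The arc counts at time $t$ differ by at most $2\Delta_t$. The nodes removed in a path step are the nodes of degree two minus the survivors among them. Nodes clean at time $t$ cancel in the first count, and nodes clean at time $t+1$ cancel in the second. The difference is at most $\Delta_t+\Delta_{t+1}$.

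Finally, all but $\Delta_t+O_r(1)$ removed pieces are removed identically, at the same terminals, in both graphs. This bounds the remaining coordinates of $h$. It also bounds the contribution of step $t$ to $W$ under the identity assignment. Summing over $t$ proves the lemma. □

*Proof of the upper bound in Theorem 6.1.* The inequality $\nu_r\le GED(G,H)$ follows from Theorem 4.1. By Lemma 6.3,

$$\mathbb E(|G_T|+|H_T|)\le(1-\varepsilon/6)^Tn^2\le\tfrac14$$

for some $T=O_r(\log n)$. Lemmas 6.2 and 6.5, the triangle inequality, and (3) give

$$\mathbb E\,\Phi(G,H)=\frac1M\,\mathbb E\,\Phi(MG,MH)\le O_r(\log n)\,\nu_r.$$

By Markov's inequality, with probability at least $1/2$ both graphs are empty at time $T$ and $\Phi(G,H)$ is at most four times its expectation. Lemma 6.4 completes the proof. □

For fixed $r$, pieces have bounded size or are cycles, and labels can be named by integers. Only the priorities of signatures that occur are needed. The contraction and the construction in Lemma 6.4 therefore take polynomial time.

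**Corollary 6.6.** *For fixed $r$, unit costs, and graphs of level at most $r$, a randomized polynomial-time algorithm finds an edit path of cost $O(\log n)\,\nu_r$ with probability at least $1/2$.*

If keeping a label is free and all other operations cost between $1$ and $\rho$, comparison with unit costs gives the same upper bounds with an additional factor $\rho$.

### 6.5 A matching lower bound

We construct forests that are far apart, although two copies of one are close to two copies of the other.

Let $\theta=(\sqrt5-1)/2$, and let $\|y\|$ be the distance from $y$ to the nearest integer. We use two standard facts, where $\varphi_m$ is the $m$th Fibonacci number:

$$|j|\,\|j\theta\|\ge\tfrac13\quad(j\in\mathbb Z\setminus\{0\}),\qquad|\varphi_m\theta-\varphi_{m-1}|\le1/\varphi_m.\tag{4}$$

Give the integer $j$ label 1 if $\|j\theta\|<1/4$, and label 0 otherwise. Then $j$ and $-j$ have the same label. For an interval $I$, let $P_I$ be the labeled path on its integers. Take large consecutive Fibonacci numbers $q_1$, $q_2$, and $q=q_1+q_2$, and put

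$$G=P_{(0,q/2]},\qquad H=P_{(0,q_1/2]}\sqcup P_{(0,q_2/2]}.$$

Thus $n=q+O(1)$. The next two lemmas complete the proof of Theorem 6.1.

**Lemma 6.7.** *For these graphs, $\nu_r=O(1)$ for all $r$.*

*Proof.* By symmetry of the labels, $2G$ is within $O(1)$ edits of $P_{(-q/2,q/2]}$. Cut this path into parts with $q_1$ and $q_2$ nodes. Map part $i$ onto $P_{(-q_i/2,q_i/2]}$ by reduction modulo $q_i$. This deletes and inserts at most one edge per part.

By (4), the map moves each point $j\theta$ by $O(1/q)$ modulo one. A label can therefore change only if $j\theta$ is within $O(1/q)$ of $\pm1/4$. These points are $\Omega(1/q)$ apart, again by (4), so $O(1)$ labels change. The resulting graph is within $O(1)$ edits of $2H$.

Hence $GED(2G,2H)=O(1)$. Summing the variables of an optimal map over the copies and dividing by two gives a fractional solution of (FORI) for $G,H$ of cost $O(1)$. Now apply Lemma 5.1. □

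**Lemma 6.8.** *For these graphs, $GED(G,H)=\Omega(\log q)$.*

*Proof.* Suppose that a translation $j\mapsto j+k$ or a reflection $j\mapsto k-j$ preserves the labels of $\ell$ consecutive integers. We first show that

$$\|k\theta\|\le6/\ell.\tag{5}$$

The corresponding points $j\theta$ avoid an open arc of length $\|k\theta\|$, on which the label would change. On the other hand, take a Fibonacci number $p\in[\ell/2,\ell]$. By (4), the first $p$ points lie within $1/p$ of $p$ distinct equally spaced points. They leave no gap longer than $3/p$, which proves (5).

Consider a node map of cost $g$. Pair each maximal subpath of $G$ that is mapped without any change with its image. Treat every remaining node of either graph as an unpaired interval of length one. This partitions the three paths into $O(g+1)$ intervals. Paired intervals correspond under a label-preserving translation or reflection. We place the endpoints of the intervals at half-integers.

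Fix a scale $8\le s\le q/8$ and define

$$N_s(y)=\min_{j\in\mathbb Z}\left(\frac{|y-j|}{s}+s\|j\theta\|\right).$$

This function is even and subadditive. Form a multigraph on the endpoints, keeping those of different paths distinct.

- For an interval of length $\ell<s$, join its two endpoints $y,y'$. Then $N_s(y-y')\le\ell/s$.
- For paired intervals of length $\ell\ge s$, join corresponding endpoints $y,y'$. By (5), $N_s(y\pm y')\le6s/\ell$ for one choice of sign.

The six outer endpoints have degree one, and all others have degree two. So the right end of $G$ is connected by a path to another outer endpoint. Adding the bounds along this path with suitable signs gives

$$N_s(d/2)\le\frac1s+6\sum_{\text{intervals}}\min\left(\frac\ell s,\frac s\ell\right)\quad\text{for some }d\in\{q,\ q\pm q_1,\ q\pm q_2\}.\tag{6}$$

The term $1/s$ accounts for the offsets of the outer endpoints from $0$, $q/2$, and $q_i/2$.

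We claim that $N_s(d/2)\ge1/4$. Obtain $d'$ from the expression for $d$ by replacing each Fibonacci number with its predecessor. By (4), $|d\theta-d'|\le4/q$. Modulo two, $(d,d')$ equals a pair of consecutive Fibonacci numbers, so it is nonzero.

For any integers $j,p$, the pair $(k,k')=(2j-d,\,2p-d')$ is therefore nonzero. It satisfies $|k|/s+s|k\theta-k'|\ge1$. This is immediate if $k=0$, and otherwise follows from (4) and the inequality of arithmetic and geometric means. Hence

$$2\left(\frac{|j-d/2|}{s}+s|j\theta-p|\right)\ge1-\frac{4s}{q}\ge\frac12,$$

which proves the claim.

The sum in (6) is thus at least $1/48$ at every scale. Add these inequalities over the powers of two in $[8,q/8]$. Each interval contributes at most four in total. There must be $\Omega(\log q)$ intervals, and so $g=\Omega(\log q)$. □

## 7 CONCLUSION AND FUTURE WORK

Variables for block isomorphisms extend the hierarchy of [7] indefinitely, and each fixed stage enlarges (FORI) by only a constant factor. Under unit costs, the hierarchy follows the structure of the input closely. For fixed $r$, the gap of (FB$_r$) is $\Theta(\log n)$ at level $r$ and at least linear at level $r+1$.

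These results are theoretical, and we have not measured solver times. The constant in Proposition 4.2 can grow quickly with $r$ for highly symmetric blocks, so small values of $r$ are the natural candidates for experiments on molecular data. It remains open whether a compact formulation has a logarithmic gap on all outerplanar graphs. The lower bound rests on a parity obstruction, which suggests looking for parity inequalities that strengthen (FORI) even on forests.
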